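# Sharp Stability Limits of Equivariant Filters for Inertial Navigation Systems with Input Measurement Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry-based filters for Inertial Navigation Systems (INS) are valued for their tolerance of tight tuning, that is, of a very small process noise gain. We determine how much of this tolerance any symmetry can provide once the inertial sensors are biased. We consider continuous-time extended Kalman filters with extended pose measurements and process noise gain $\sigma^2P_0$, where $P_0>0$ is fixed and $\sigma\to0$. We study the largest error, measured in the filter's own standard deviations, from which a settled filter recovers on every motion within fixed bounds. This radius is $O(\sqrt\sigma)$ for every free and transitive symmetry of the state space (with or without a virtual velocity bias), every chart and every curvature correction. The tangent group Equivariant Filter (EqF) attains the order $\sqrt\sigma$ and is therefore optimal in order. Without biases, the radius of the invariant filter grows at least like $\sigma^{-1/6}$. The obstruction is a false lock. On an explicit, uniformly observable motion with exact data, an initial error of order $\sigma$ is never corrected, and it can be amplified to order $\sigma^{3/4}$.

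## I. Introduction

The Extended Kalman Filter (EKF) converges locally under suitable observability conditions [3], but it can fail when the inertial sensors are trusted much more than the aiding measurements. The traditional remedy is to inflate the process noise [4]. Barrau and Bonnabel [2] showed that bias-free inertial navigation is group affine and that its error propagation is log-linear. In their simulations, the Invariant EKF (IEKF) converges under a tight tuning that makes the conventional EKF diverge.

Sensor biases destroy the group affine property [5], [6], and several symmetries have been proposed to recover its benefits. Fornasier, Ng, Mahony and Weiss [1] added a virtual velocity bias and built an EqF [8] on the tangent group $\mathbf{SE}_2(3)\ltimes\mathfrak{se}_2(3)$. They proved exponential stability on an unspecified neighbourhood. They also reported a noise-free simulation in which tight tuning breaks the Multiplicative EKF (MEKF) but not their filter. The two-frames group [7] is an alternative construction. A later study [9] compares six symmetries and favours the tangent group, on the basis of linearization errors and simulations. Ge, van Goor and Mahony [10] describe such filters through affine connections. These works leave open whether some symmetry makes the biased filter insensitive to tight tuning, and whether the tangent group can be improved upon.

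We answer both questions, up to constants, for continuous-time filters with extended pose measurements and process noise gain $\sigma^2P_0$. The stability radius, defined in Sec. IV-C, is the largest normalized error from which a settled filter recovers on all motions within fixed bounds. There are three contributions.

First, we prove that every geometric EKF, in the sense of Sec. IV-A, can lock onto a false gyroscope bias at distance of order $\sigma$ from the truth. Its radius is therefore $O(\sqrt\sigma)$. One family of motions works for all these filters, and the lock survives small sensor errors.

Second, we prove that the filter of [1] has radius at least a constant times $\sqrt\sigma$. No filter in the class has a better order.

Third, we prove that the radius of the bias-free IEKF tends to infinity as $\sigma\to0$. The collapse is thus caused by the biases.

To our knowledge, no earlier bound on the region of convergence of biased INS filters covers all such symmetries or is sharp in the tuning. Several ingredients are classical. The mechanism is related to coning drift [12], and the term false lock comes from phase-locked loops [13]. The proofs use Floquet theory, the Hamiltonian form of the smoother [14], indefinite Lyapunov functions [15], and the usual Lyapunov function of the Kalman filter, as in [1], [2]. The new ingredients are an exact pair of mirror trajectories and a stability estimate around the false one that is uniform over four time scales. All proofs are given in the supplementary material at the end.

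## II. Preliminaries

We write $x^\wedge$ for the matrix of the cross product with $x\in\mathbb R^3$. The rotations about $e_1,e_2,e_3$ are $R_x,R_y,R_z$. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$. Gravity is a fixed vector $g\neq0$, and *horizontal* means orthogonal to $g$.

Elements of $\mathfrak{se}_2(3)$ are triples $\eta=(\theta,\eta_v,\eta_p)$, with bracket
$$[\eta,\eta']=(\theta\times\theta',\ \theta\times\eta_v'+\eta_v\times\theta',\ \theta\times\eta_p'+\eta_p\times\theta').$$
We set
$$\Upsilon\eta=(0,\ g\times\theta,\ \eta_v),\qquad \mathcal J(\eta)=\frac{\mathrm{ad}_\eta}{1-e^{-\mathrm{ad}_\eta}}=I+\tfrac12\mathrm{ad}_\eta+\cdots .$$
Note that $\Upsilon^3=0$.

The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on the filter, on $g$ and on the bound $L_0$ below. They never depend on $\sigma$, on time or on the motion. Norms on the state manifold refer to a fixed Riemannian metric.

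## III. Biased Inertial Navigation System

The state is $\xi=(T,b)\in\mathcal M$, with extended pose $T=(R,v,p)$ and biases $b=(b_\omega,b_a,b_\nu)$. For inertial readings $u=(\omega,a)$, the system $\dot\xi=f_u(\xi)$ is
$$\dot R=R(\omega-b_\omega)^\wedge,\qquad \dot v=R(a-b_a)+g,\qquad \dot p=v-Rb_\nu,\qquad \dot b=0. \tag{1}$$
The output is $y=h(\xi)=T$. The state $b_\nu$ is the virtual velocity bias of [1]. Deleting it gives the usual 15-state model, and our negative results hold for both models.

Fix $L_0\ge 3+2|g|$. An *admissible motion* is a solution of (1) with piecewise continuous inputs, $b_\nu=0$, and
$$|\omega|,\ |a|,\ |v|,\ |p|,\ |b_\omega|,\ |b_a|\le L_0 .$$
Since the whole extended pose is measured, the linearization along an admissible motion is uniformly observable.

## IV. Geometric Filters for the Biased Inertial Navigation System

### A. The class of filters

A *geometric EKF* is specified by the following data, all smooth in the estimate $\hat\xi$ and independent of $\sigma$:

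- error coordinates $\varepsilon=\vartheta_{\hat\xi}(\xi)\in \mathrm T_{\hat\xi}\mathcal M$, with $\vartheta_{\hat\xi}(\hat\xi)=0$ and $\mathrm D\vartheta_{\hat\xi}(\hat\xi)=I$;
- an output chart $\delta_{\hat\xi}$ centred at $h(\hat\xi)$;
- an affine connection on $\mathcal M$;
- positive definite gains $P_0$ and $Q$.

Put $r=\delta_{\hat\xi}(y)$, $C=\mathrm D(\delta_{\hat\xi}\circ h)(\hat\xi)$, $M=C^\top Q^{-1}C$ and $P=\sigma^2P_0$. In local coordinates the filter is
$$\dot{\hat\xi}=f_u(\hat\xi)+\Delta,\qquad \Delta=\Sigma C^\top Q^{-1}r, \tag{2a}$$
$$\dot\Sigma=A\Sigma+\Sigma A^\top+P-\Sigma M\Sigma,\qquad A=\mathrm Df_u(\hat\xi)+\Gamma[\Delta]. \tag{2b}$$
The matrix $\Gamma[\Delta]$ is linear in $\Delta$. It expresses the parallel transport of $\Sigma$ along the correction.

A smooth change of coordinates, even a time-dependent one, preserves the form (2). Indeed, if $\mathsf J$ is its Jacobian, then $\mathrm Df_u$ is replaced by the Jacobian of the transformed vector field, and $\Gamma[\Delta]$ by $(\mathsf J\Gamma[\Delta]+\mathrm D\mathsf J[\Delta])\mathsf J^{-1}$.

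An EqF for a free and transitive action stores $\Sigma$ in the moving frame given by that action. It is therefore of the form (2), for the connection that makes this frame parallel. A curvature correction or covariance reset adds a further term linear in $\Delta$. Hence the class contains the continuous-time filters obtained from all six symmetries of [9], including the MEKF and the imperfect IEKF.

### B. The tangent group filter

The filter of [1] uses the error
$$\varepsilon=(\varepsilon_1,\varepsilon_2)=\big(\log(T\hat T^{-1}),\ \mathrm{Ad}_{\hat T}(b-\hat b)\big),$$
the residual $r=\varepsilon_1$, and gains $P_0,Q$ that are constant in these coordinates. Its Riccati equation has
$$A=\begin{bmatrix}\Upsilon&-I\\0&\mathrm{ad}_\varpi\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix},$$
where $\varpi\in\mathfrak{se}_2(3)$ is the uncorrected value of $\dot{\hat T}\hat T^{-1}$. With $(k_1,k_2)=\Sigma C^\top Q^{-1}\varepsilon_1$, the estimate obeys $\dot{\hat T}\hat T^{-1}=\varpi+k_1$ and $\dot{\hat b}=\mathrm{Ad}_{\hat T}^{-1}k_2$. Differentiating the error gives the exact equations
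$$\dot\varepsilon_1=\Upsilon\varepsilon_1-\mathcal J(\varepsilon_1)(\varepsilon_2+k_1),\qquad \dot\varepsilon_2=\mathrm{ad}_{\varpi+k_1}\varepsilon_2-k_2. \tag{3}$$

By the *bias-free IEKF* we mean the same filter for the system without biases. It is obtained by deleting $\varepsilon_2$ and $k_2$.

### C. Stability radius

A filter is *settled* at time $0$ if, for $t<0$, its estimate is an admissible motion, its residual is zero, and $\Sigma$ and $\Sigma^{-1}$ are bounded on $(-\infty,0]$. Such a solution of (2b) exists by uniform controllability and observability [17]. It describes a filter that has been tracking perfectly for a long time.

At $t=0$ we displace the true state. From then on it follows an admissible motion, and the filter receives exact data. The normalized error is
$$V=\varepsilon^\top\Sigma^{-1}\varepsilon .$$
The *stability radius* $\rho(\sigma)$ is the supremum of all $\rho$ such that every such run with $V(0)\le\rho^2$ satisfies $\varepsilon(t)\to0$.

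## V. Mirror Trajectories

### A. Two motions with the same inertial readings

Choose the world axes so that $g=-|g|(e_2+e_3)/\sqrt2$. For small $\alpha$, let $c=\sin\alpha$ and
$$R_\alpha(t)=R_z(t)R_y(\alpha)R_x(t).$$
This is the attitude of a two-axis gimbal whose axes are out of square by the angle $\alpha$. Its body angular velocity is $(1-c,\ \cos\alpha\sin t,\ \cos\alpha\cos t)$. Averaging $R_z(t)R_y(\alpha)R_z(-t)$ gives
$$\langle R_\alpha R_0^\top\rangle=G_\alpha:=\mathrm{diag}\big(\tfrac{1+\cos\alpha}2,\tfrac{1+\cos\alpha}2,\cos\alpha\big).$$

Define the inputs $u_\alpha=(\omega_\alpha,a_\alpha)$ by
$$\omega_\alpha=(1,\ \cos\alpha\sin t,\ \cos\alpha\cos t),\qquad a_\alpha=-R_0^\top G_\alpha^{-1}g .$$
The function $R_\alpha a_\alpha+g$ has zero mean. Let $p_\alpha$ be the zero-mean periodic solution of $\ddot p_\alpha=R_\alpha a_\alpha+g$. Then
$$\xi_\alpha=(R_\alpha,\ \dot p_\alpha,\ p_\alpha;\ \ b_\omega=ce_1,\ b_a=b_\nu=0)$$
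is a periodic solution of (1) with input $u_\alpha$.

The key fact is that $u_\alpha=u_{-\alpha}$. Thus $\xi_\alpha$ and its *mirror* $\xi_{-\alpha}$ produce identical inertial readings. Their gyroscope biases differ by $2ce_1$, yet their poses stay within $O(|c|)$ of each other forever. The pose measurement distinguishes them, but only through a bounded oscillation.

### B. Normal form

**Lemma 5.1.** *For small $\alpha$ there are coordinates*
$$x=(\bar p,\bar v,\bar a,j,\psi,z,\gamma)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^3\times g^\perp\times\mathbb R\times\mathbb R\times\mathbb R^5$$
*on a fixed neighbourhood of $\xi_0(t)$. They are smooth in $(t,\xi,\alpha)$, are $2\pi$-periodic in $t$, vanish at $\xi_{-\alpha}(t)$, and have $z=b_{\omega,1}+c$. In these coordinates, (1) with input $u_\alpha$ reads*
$$\dot{\bar p}=\bar v,\qquad\dot{\bar v}=\bar a,\qquad\dot{\bar a}=j+w\times\bar a,\qquad \tfrac{\mathrm d}{\mathrm dt}j=0,$$
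$$\dot\psi=\kappa\,z(2c-z)+\ell\cdot j,\qquad \dot z=0,\qquad\dot\gamma=0. \tag{4}$$
*Here $w,\kappa,\ell$ are smooth functions of $(t,x,\alpha)$ with*
$$|\kappa-\tfrac12|+|\ell|\lesssim|x|+|c|,\qquad |w|\lesssim|j|+|z|\,|2c-z|.$$
*For the 15-state model, $\gamma\in\mathbb R^2$.*

The attitude drift $\dot\psi$ vanishes at the mirror bias $z=0$ and at the true bias $z=2c$, but not between them. A change of error coordinates cannot remove these two roots.

**Remark 5.2.** Lemma 5.1 also gives a short proof of the statement in [5], [6] that no Lie group structure on $\mathcal M$ makes (1) group affine; see [11] for a related general criterion. Under such a structure, log-linearity would make the period map linear in exponential coordinates centred at $\xi_{-\alpha}(0)$. Its two nearby fixed points would then be joined by a short curve of fixed points. But every nearby fixed point has $w=0$, hence $z\in\{0,2c\}$, which is impossible along such a curve.

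## VI. Stability Analysis

### A. False lock

Let $c:\mathbb R\to[c_0,c_1]$ be smooth and nondecreasing, with $c(t)=c_0>0$ for $t\le0$ and $|\dot c|,|\ddot c|\le\sigma c$. Put $\alpha(t)=\arcsin c(t)$ and $\alpha_0=\alpha(0)$. For $t\ge0$, consider the motion
$$R=R_{\alpha(t)}(t),\qquad p=p_{\alpha(t)}(t),\qquad v=\dot p,\qquad b_\omega=c_0e_1,\qquad b_a=b_\nu=0, \tag{5}$$
with the inertial readings determined by (1). It is admissible when $c_1$ is small. For constant $c$, it is $\xi_{\alpha_0}$.

**Theorem 6.1.** *For every geometric EKF there is a constant $K$ with the following property. Suppose that*
$$K\sigma\le c_0\le c_1\le\sigma^{3/4}/K ,$$
*that the true motion is (5), and that at $t=0$ one of the following holds:*

- **(S)** *the filter is settled on $\xi_{-\alpha_0}$;*
- **(C)** *$\Sigma(0)>0$, $|\Sigma(0)|\le\sigma^{7/4}/K$, and $\hat\xi(0)$ lies in a certain open neighbourhood of $\xi_{-\alpha_0}(0)$, which depends on $\sigma$ and $c_0$.*

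*Then the filter is defined for all $t\ge0$ and satisfies*
$$|\hat b_\omega(t)-b_\omega|\ge c(t),\qquad |\varepsilon(t)|\lesssim c(t),\qquad V(t)\gtrsim c(t)^{5/2}\sigma^{-3/2}.$$
*In case (S), $V(0)\lesssim c_0^4\sigma^{-3}$. The conclusions remain true if, for $t\ge0$, the pose measurements have errors of size at most $c(t)$ and the inertial readings have errors of size at most $\sigma c(t)$.*

For $c_0=K\sigma$ and small $\sigma$, case (C) includes the prior $\Sigma(0)=c_0^2I$, which matches the size of the initial error.

**Remark 6.2.** In case (S), take $c_0=K\sigma$ and let $c$ rise to $\sigma^{3/4}/K$. The bias error then grows by a factor of order $\sigma^{-1/4}$. The normalized error $V$ grows by a factor at least of order $\sigma^{-5/8}$, whereas for a linear Kalman filter with exact data it never increases. Multiplying $\Sigma,P,Q$ by $\sigma^{3/4}$ leaves the estimate unchanged, and gives $V(0)\lesssim\sigma^{1/4}$ and eventually $V\gtrsim\sigma^{-3/8}$. For this noise level, the truth starts deep inside the confidence ellipsoid and ends far outside it.

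### B. Guaranteed convergence

**Theorem 6.3.** *For all constant $P_0,Q>0$ there are $\eta,\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$. In every run of Sec. IV-C, $V$ is nonincreasing and $\varepsilon\to0$ exponentially, provided that*

1. *the filter is the tangent group EqF and $V(0)\le\eta\sigma$; or*
2. *the system has no biases, the filter is the bias-free IEKF, and $V(0)\le\eta\sigma^{-1/3}$.*

### C. The sharp radius

**Theorem 6.4.** *For all sufficiently small $\sigma$, the stability radius of Sec. IV-C satisfies*

| System | Filter | Radius |
|---|---|---|
| biased, 15 or 18 states | any geometric EKF | $\rho(\sigma)\lesssim\sigma^{1/2}$ |
| biased, 18 states | tangent group EqF | $\sigma^{1/2}\lesssim\rho(\sigma)\lesssim\sigma^{1/2}$ |
| bias-free | IEKF | $\rho(\sigma)\gtrsim\sigma^{-1/6}$ |

**Remark 6.5.** These are deterministic, worst-case statements. They are consistent with the local theorem and the simulation in [1], but they show that the tolerance observed there is not uniform in the tuning. We do not claim that the tangent group is the only symmetry attaining the optimal order, and we do not compare constants. Discrete-time, iterated and adaptive filters, and models with further virtual states, are not covered.

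## VII. Conclusion

We determined the order of the best stability radius that symmetry can give a tightly tuned, continuous-time EKF for biased inertial navigation with extended pose measurements. It is $\sqrt\sigma$, and the tangent group filter attains it. The limit comes from pairs of periodic motions that share their inertial readings and lie arbitrarily close together. Within the class (2), a prescribed normalized radius therefore requires a lower bound on the process noise gain, whatever the symmetry. A filter that avoids this requirement must change more than its geometry.

---

# Supplementary Material

## Mathematical Preliminaries

### A. An energy inequality

Let $\Sigma>0$ solve (2b), and let $X$ be any path with $\dot X=AX+n$. With $\lambda=\Sigma^{-1}X$,
$$\frac{\mathrm d}{\mathrm dt}X^\top\Sigma^{-1}X=2\lambda^\top n-\lambda^\top P\lambda+X^\top MX\le n^\top P^{-1}n+X^\top MX. \tag{6}$$

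### B. An estimate for several time scales

Let $Y=(Y_1,\dots,Y_N)$ and $Z=(Z_1,\dots,Z_N)$, where the blocks $Y_i,Z_i$ have the same length. Let $J_i$ be the shift $(J_iy)_l=y_{l+1}$ on block $i$, with last entry zero. Write $Y_i^{\rm first}$ and $Z_i^{\rm last}$ for the first and last entries.

**Lemma A.1.** *For each $L$ and each choice of block lengths, there is $\delta_0>0$ with the following property. Work on $[t_0,t_1]$ or on $(-\infty,t_1]$. Let the rates $\mu_1(t)\le\dots\le\mu_N(t)$ have a positive lower bound and satisfy $|\frac{\mathrm d}{\mathrm dt}\mu_i^{-1}|\le\delta_0$. Let $\mathsf P(t),\mathsf M(t)$ be symmetric, of norm at most $L$, with*
$$Z^\top\mathsf PZ\ge L^{-1}\sum_i(Z_i^{\rm last})^2,\qquad Y^\top\mathsf MY\ge L^{-1}\sum_i(Y_i^{\rm first})^2$$
*for all $Y,Z$. Then every bounded solution $U=(Y,Z)$ of*
$$\mu_i^{-1}\dot Y_i=J_iY_i+(\mathsf PZ)_i+\mathsf f_i,\qquad \mu_i^{-1}\dot Z_i=-J_i^\top Z_i+(\mathsf MY)_i+\mathsf h_i \tag{7}$$
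*satisfies*
$$\sup|U|\lesssim\sup(|\mathsf f|+|\mathsf h|)+|Y(t_0)|+|Z(t_1)|.$$
*The constant depends only on $L$ and the block lengths. On the half-line, the term $|Y(t_0)|$ is omitted.*

*Proof.* By subtracting constants, we may assume $Y(t_0)=0$ and $Z(t_1)=0$. Put $F=\sup(|\mathsf f|+|\mathsf h|)$.

The matrix $J_i$ is observable from the first entry, and $J_i^\top$ is observable from the last. Stabilize each by output injection and solve a Lyapunov equation. This gives $B_i,B_i'>0$ and a constant $L'$ such that
$$-2y^\top B_iJ_iy\ge|y|^2-L'(y^{\rm first})^2,\qquad -2y^\top B_i'J_i^\top y\ge|y|^2-L'(y^{\rm last})^2 .$$
Define
$$W=\sum_i\mu_i^{-1}\big(Y_i^\top Z_i-\delta\,Y_i^\top B_iY_i+\delta\,Z_i^\top B_i'Z_i\big).$$

The terms $Y_i^\top Z_i$ contribute $Z^\top\mathsf PZ+Y^\top\mathsf MY$ to $\dot W$, because the shifts cancel. Moreover $|\mathsf PZ|^2\le LZ^\top\mathsf PZ$ and $|\mathsf MY|^2\le LY^\top\mathsf MY$. For a small fixed $\delta$, Young's inequality therefore gives
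$$\dot W\ge\tfrac\delta2|U|^2-O(\delta_0)|U|^2-O(F)|U| .$$

Put $H=\mu_1W$ and use the time $\tau=\int\mu_1\,\mathrm dt$. Then $|H|\lesssim|U|^2$. For small $\delta_0$, there are constants $a_1,a_2,a_3>0$ with
$$\frac{\mathrm dH}{\mathrm d\tau}\ge a_1|U|^2-a_2F^2\ge a_3|H|-a_2F^2 . \tag{8}$$
The boundary conditions give $H(t_0)\ge0\ge H(t_1)$.

If $H>a_2F^2/a_3$ at some time, then $H$ increases afterwards, contradicting $H(t_1)\le0$. If $H<-a_2F^2/a_3$ at some time, then $H$ decreases at least linearly in backward time. This contradicts $H(t_0)\ge0$, or boundedness on the half-line. Hence $|H|\lesssim F^2$.

By (8), $\int|U|^2\mathrm d\tau\lesssim F^2$ on every $\tau$-interval of length at most one. The slowest block $U_1=(Y_1,Z_1)$ satisfies $|\mathrm dU_1/\mathrm d\tau|\lesssim|U|+F$. It follows that $\sup|U_1|\lesssim F$. If the whole interval has $\tau$-length less than one, this last step uses the boundary conditions.

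Now regard $U_1$ as part of the forcing in the remaining equations. The corresponding principal submatrices of $\mathsf P$ and $\mathsf M$ satisfy the same hypotheses. Induction on $N$ completes the proof. $\square$

## Proofs

### A. Proof of Lemma 5.1

**Construction.** Take a solution of (1) with input $u_\alpha$ that is close to $\xi_0$. The rotation $R(t+2\pi)R(t)^\top$ is independent of $t$ and close to $I$. Write it as $\exp(2\pi w^\wedge)$ with $w$ small.

Then $\exp(-tw^\wedge)R(t)$ is periodic. By (1),
$$\ddot p=g+\exp(tw^\wedge)k(t)$$
with $k$ smooth and periodic. Let $m$ be the zero-mean periodic solution of
$$(\tfrac{\mathrm d}{\mathrm dt}+w^\wedge)^2m=k-\langle k\rangle .$$
It exists, is unique and depends smoothly on the data, because $in+w^\wedge$ is invertible for every integer $n\ne0$. Define
$$\bar p=p-\exp(tw^\wedge)m,\qquad \bar v=\dot{\bar p},\qquad \bar a=\ddot{\bar p}=g+\exp(tw^\wedge)\langle k\rangle,\qquad j=g\times w,$$
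$$\Theta=\exp(tw^\wedge)R(0),\qquad \psi=-e_3^\top\log\Theta,\qquad z=b_{\omega,1}+c,\qquad \gamma=(b_{a,1},b_{a,3},b_\nu).$$

A solution is determined by its state at time $t$, so these are smooth functions of $(t,\xi,\alpha)$. Shifting a solution by $2\pi$ shifts each of them, which gives periodicity in $t$. On $\xi_{-\alpha}$ we have $w=0$, $m=p$ and $\Theta=R_y(-\alpha)$, so $x=0$. Also
$$\dot{\bar a}=w\times(\bar a-g)=j+w\times\bar a .$$
This proves all equations in (4) except the one for $\psi$.

**These functions are coordinates.** Direct averaging gives
$$\langle R_0\rangle e_1=0,\qquad\langle R_0\rangle e_2=\tfrac12e_2,\qquad\langle R_0\rangle e_3=\tfrac12e_1 .$$
Consider a variation of $\xi_0$ at $\alpha=0$, and write $\delta R=\theta^\wedge R_0$. Then $\dot\theta=-R_0\,\delta b_\omega$, so
$$\delta w=-\tfrac12(\delta b_{\omega,2}\,e_2+\delta b_{\omega,3}\,e_1). \tag{9}$$

Suppose that $\delta x=0$ at some time. Since $g_3\ne0$, the conditions $\delta j=0$ and $\delta z=0$ imply $\delta b_\omega=0$. Hence $\theta$ is constant, and $\delta\psi=0$ gives $\theta_3=0$. Using $\delta\gamma=0$,
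$$0=\delta\bar a=g\times\theta-\tfrac12\delta b_{a,2}\,e_2 .$$
The scalar product with $g$ gives $\delta b_{a,2}=0$, because $g_2\ne0$. Thus $\theta$ is parallel to $g$, and $\theta_3=0$ forces $\theta=0$. Finally $\delta m=0$, so $\delta p=\delta\bar p=0$ and $\delta v=\delta\bar v=0$.

The differential of $x$ is therefore injective, and the dimensions agree. The inverse function theorem applies uniformly for $t\in[0,2\pi]$.

**The equation for $\psi$.** If $b_\omega=\pm ce_1$, then $R$ is a constant rotation times $R_{\pm\alpha}$, so $w=0$. By (9), the map $(b_{\omega,2},b_{\omega,3})\mapsto j$ is locally injective when the other variables are fixed. Consequently $w$ vanishes on both sets
$$\{j=0,\ z=0\}\qquad\text{and}\qquad\{j=0,\ z=2c\}.$$
Since $\dot\Theta=w^\wedge\Theta$, so does $\dot\psi$.

Treat $c$ as a variable, so that $z$ and $2c-z$ are independent coordinates. Hadamard's lemma gives $\dot\psi=\kappa z(2c-z)+\ell\cdot j$ with smooth coefficients. It gives the stated bound on $w$ in the same way.

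At $(x,\alpha)=0$, the differential of $\dot\psi$ in $x$ is $-\delta w_3$, which vanishes by (9). Hence $\ell=0$ there.

To find $\kappa$, take $b=0$ and $R=R_z(t\cos\alpha)R_x(t)$, with $v=p=0$ at time $0$. This solves the attitude equation, with $w=(\cos\alpha-1)e_3$. Then $z=c$, $x=O(|c|)$, $j=O(c^2)$ and $\dot\psi=1-\cos\alpha$. Therefore $\kappa c^2=\tfrac12c^2+O(|c|^3)$, and $\kappa=\tfrac12$ at $(x,\alpha)=0$. $\square$

### B. Proof of Theorem 6.1

We choose a constant $B\ge4$ first, and then $K$ large in terms of $B$. In Steps 1–4, the implied constants are independent of both. The hypotheses give $\sigma^{1/4}\le K^{-2}$.

**Step 1: the filter in normal coordinates.** The readings generated by (5), including the permitted errors, are
$$\omega=\omega_{\alpha(t)}-(c-c_0)e_1+O(\sigma c),\qquad a=a_{\alpha(t)}+O(\sigma c).$$
Add $(c-c_0)e_1$ to $\hat b_\omega$, and let $x$ be the coordinates of this shifted estimate from Lemma 5.1, with parameter $\alpha(t)$. Then
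$$\hat b_{\omega,1}-b_{\omega,1}=z-2c. \tag{10}$$

Write the right-hand side of (4) as $A_0x+\mathcal N(t,x)$, where
$$A_0x=(\bar v,\bar a,j,0,cz,0,0).$$
The only nonzero components of $\mathcal N$ are
$$\mathcal N_{\bar a}=w\times\bar a,\qquad \mathcal N_\psi=\kappa z(2c-z)-cz+\ell\cdot j .$$
The variation of $\alpha$ and the reading errors add a vector field $n_0$ that is $O(\sigma c)$ together with its $x$-derivative.

By the transformation rule in Sec. IV-A, the Riccati equation in these coordinates is (2b) with
$$A=A_0+E,\qquad E=\mathrm D_x\mathcal N+\mathrm D_xn_0+O(|\Delta|).$$
The matrix $P$ is bounded above and below by constant multiples of $\sigma^2I$. The estimate satisfies
$$\dot x=Ax+n-\Sigma(Mx+\zeta), \tag{11}$$
where
$$n=\mathcal N+n_0-Ex,\qquad \zeta=-C^\top Q^{-1}(r+Cx).$$
The measured pose is within $O(c)$ of the mirror pose, so $|\zeta|\lesssim c+|x|^2$. In case (S), we have $x=n=\zeta=\Delta=0$ for $t<0$.

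**Step 2: weights.** The matrix $A_0$ splits into integrator chains. Assign a rate $\mu$ to each chain, and weights $d_i,s_i$ with $d_is_i=\mu$ to its entries:

| Chain | $\mu$ | $d_i$ | $s_i$ |
|---|---|---|---|
| each entry of $\gamma$ | $\sigma$ | $1$ | $\sigma$ |
| $(\psi,z)$ | $(c\sigma)^{1/2}$ | $1,\ (c/\sigma)^{1/2}$ | $\mu,\ \sigma$ |
| vertical $(\bar p,\bar v,\bar a)$ | $\sigma^{1/3}$ | $1,\ \mu^{-1},\ \mu^{-2}$ | $\mu,\ \mu^2,\ \sigma$ |
| each horizontal $(\bar p,\bar v,\bar a,j)$ | $\sigma^{1/4}$ | $1,\ \mu^{-1},\ \mu^{-2},\ \mu^{-3}$ | $\mu,\ \mu^2,\ \mu^3,\ \sigma$ |

Put $D=\mathrm{diag}(d_i)$ and $S=\mathrm{diag}(s_i)$. The rates increase down the table, and
$$\sigma\le s_i\le\sigma^{1/4},\qquad 1\le d_i\le\sigma^{-3/4}.$$
Let $\Pi$ be the projection onto the first entries of the chains, namely $(\bar p,\psi,\gamma)$. All other entries have $d_i\ge K^{1/2}$.

The neighbourhood in case (C) is $\{|Dx(0)|<c_0\}$. We will show that the bounds
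$$|Dx|\le Bc,\qquad|\Sigma|\le B\sigma^{1/4} \tag{12}$$
persist for all $t\geq0$. Assume that they hold on $[0,t_1]$.

**Step 3: the nonlinear terms.** From (12) and Lemma 5.1,
$$|x|\le Bc,\qquad |z|\le BK^{-1/2}c\le c,\qquad|j|\lesssim Bc\sigma^{3/4},$$
$$|\bar a|\lesssim B\sigma^{5/4},\qquad|w|\lesssim B\sigma^{3/2},\qquad |\Delta|\lesssim B^2\sigma^{1/4}c\le B^2\sigma/K .$$

We compare each entry $E_{ik}$ with $s_id_k$, which is at least $\sigma$. Two entries of $\mathrm D_x\mathcal N$ need a finer comparison:
$$|\partial_z\mathcal N_\psi|\lesssim|z|+Bc^2+|j|\quad\text{against}\quad s_\psi d_z=c,$$
$$|\partial_j\mathcal N_\psi|\lesssim Bc\quad\text{against}\quad s_\psi d_j\ge\sigma^{1/4}.$$
All other entries of $\mathrm D_x\mathcal N$ are $O(B\sigma^{5/4})$. The remaining terms of $E$ are $O(B^2\sigma/K)$.

The same bounds on $\mathrm D_x\mathcal N$ hold on the segment from $0$ to $x$, and $\mathcal N(t,0)=0$. Hence
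$$|S^{-1}ED^{-1}|\lesssim B^2K^{-1/2},\qquad |S^{-1}n|\lesssim(1+B^3K^{-1/2})c,\qquad|\zeta|\lesssim c. \tag{13}$$
In case (S), these bounds hold for $t<0$ without any assumption on $\Sigma$, since $\Delta=0$ there.

**Step 4: a boundary value problem.** Fix $\iota\in\{0,1\}$ and a vector $e$. Solve backward in time
$$\dot q=-(A-\Sigma M)^\top q+\iota(Mx+\zeta),\qquad q(t_1)=e,$$
and put $X=\iota x+\Sigma q$. Equations (2b) and (11) give
$$\dot X=AX+Pq+\iota n,\qquad\dot q=-A^\top q+MX+\iota\zeta. \tag{14}$$

In case (C) we work on $[0,t_1]$. In case (S) we work on $(-\infty,t_1]$. The solution is bounded there, because for $t<0$ we have $\frac{\mathrm d}{\mathrm dt}q^\top\Sigma q\ge q^\top Pq\geq0$ and $\Sigma^{\pm1}$ are bounded.

The matrix $M$ is coercive only on average, so we average it. Divide time into blocks of length $2\pi$, the last one ending at $t_1$. Let $\bar M$ be the mean of $\Pi M\Pi$ on each block. On an incomplete first block, put $\bar M=\Pi$. We claim that
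$$\bar M\gtrsim\Pi. \tag{15}$$

At $(x,\alpha)=0$, any constant vector in the range of $\Pi$ solves the linearization of (4). Its image under $C(t)$ represents the pose variation of a solution of the linearization of (1). If this variation vanishes over a period, then (1) forces the bias variation to vanish, and the vector is zero. This proves (15) at $(x,\alpha)=0$. Along the filter trajectory, $M$ differs from its value there by $O(Bc)$, so (15) follows.

The matrix
$$\Lambda(t)=-\int_t^{t_1}(\Pi M\Pi-\bar M)\,\mathrm dt'$$
is uniformly bounded, satisfies $\Lambda=\Pi\Lambda\Pi$, and vanishes at $t_1$. Set
$$Y=DX,\qquad Z=S(q-\Lambda X),\qquad U=(Y,Z).$$
Then $|X|+|Sq|\lesssim|U|$, and (14) becomes (7) with $\mathsf P=S^{-1}PS^{-1}$, $\mathsf M=\bar M$ and
$$\mathsf f=S^{-1}(\iota n+EX+P\Lambda X)+O(K^{-1/2})|U|,$$
$$\mathsf h=D^{-1}\big(\iota\zeta-E^\top q-A_0^\top\Lambda X+(M-\Pi M\Pi)X-\Lambda\dot X\big)+O(K^{-1/2})|U|.$$

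The two $O(\cdot)$ terms come from differentiating the weights of the chain $(\psi,z)$. They have this size because $|\dot c|/(c\mu)\le(\sigma/c)^{1/2}\le K^{-1/2}$. The same inequality bounds $|\frac{\mathrm d}{\mathrm dt}\mu^{-1}|$. The matrix $\mathsf P$ satisfies the hypothesis of Lemma A.1, since $s_i\ge\sigma$ with equality at the last entry of each chain. The matrix $\mathsf M$ does so by (15).

We bound the forcing term by term.

- The terms containing $E$, $n$ and $\zeta$ are controlled by (13).
- We have $|S^{-1}P\Lambda X|\lesssim\sigma|U|$.
- Since $\Pi A_0^\top=0$, the term $D^{-1}A_0^\top\Lambda X$ carries a factor $d_i^{-1}\le K^{-1/2}$. So does every entry of $D^{-1}(M-\Pi M\Pi)D^{-1}$.
- We have $|\Lambda\dot X|\lesssim|\Pi\dot Y|\lesssim\sigma^{1/4}(|U|+|\mathsf f|)$.

Take $K$ so large that $B^3K^{-1/2}\le1$. Since $c$ is nondecreasing,
$$|\mathsf f|+|\mathsf h|\lesssim B^2K^{-1/2}|U|+\iota\,c(t_1).$$
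The terminal value is $Z(t_1)=Se$. In case (C), the initial value satisfies
$$|Y(0)|\le\iota|Dx(0)|+|D\Sigma(0)S^{-1}|\,|Sq(0)|\lesssim\iota c_0+K^{-1}|U(0)|.$$

Apply Lemma A.1 and absorb the small multiples of $\sup|U|$. We obtain
$$\big|D\big(\iota x(t_1)+\Sigma(t_1)e\big)\big|\le C_0\big(\iota\,c(t_1)+|Se|\big), \tag{16}$$
where $C_0\ge1$ is independent of $B$ and $K$.

**Step 5: closing the argument.** Taking $(\iota,e)=(1,0)$, and then $\iota=0$, gives
$$|Dx(t_1)|\le C_0c(t_1),\qquad|\Sigma(t_1)|\le C_0\sigma^{1/4}.$$
Choose $B=4C_0$, and then $K$ sufficiently large. The bounds (12) hold strictly at $t=0$. This is by assumption in case (C), and by (16) with $t_1=0$ in case (S). We have just shown that they improve strictly on any interval on which they hold. By continuity, the filter exists and satisfies (12) for all $t\ge0$.

In particular $|z|\le c$, so (10) gives $|\hat b_\omega-b_\omega|\ge c$. The true state is within $O(c)$ of the estimate, so $|\varepsilon|\lesssim c$.

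**Step 6: the normalized error.** Apply (16) with $\iota=0$ and $e$ the unit vector of $z$. This gives
$$\Sigma_{zz}\lesssim s_z/d_z=\sigma^{3/2}c^{-1/2}.$$
The $z$-component of $\varepsilon$ is $b_{\omega,1}-\hat b_{\omega,1}+O(c^2)$. Hence
$$V\ge\varepsilon_z^2/\Sigma_{zz}\gtrsim c^{5/2}\sigma^{-3/2}.$$

In case (S), define $\tilde\varepsilon(t)=\vartheta_{\xi_{-\alpha_0}(t)}(\xi_{\alpha_0}(t))$ for $t\le0$. Then $\tilde\varepsilon(0)=\varepsilon(0)$ and $|\tilde\varepsilon|\lesssim c_0$. Both trajectories solve (1) with the same input, so $\dot{\tilde\varepsilon}=A\tilde\varepsilon+O(c_0^2)$.

Apply (6) on $[-1/\sigma,0]$ to the path $(1+\sigma t)\tilde\varepsilon(t)$. It starts at zero and has forcing $O(\sigma c_0+c_0^2)$. Therefore
$$V(0)\lesssim\sigma^{-1}\big(c_0^2+c_0^4\sigma^{-2}\big)\lesssim c_0^4\sigma^{-3}.\qquad\square$$

### C. Proof of Theorem 6.3

We treat the two cases together. Write $\varepsilon_1=(\theta,\varepsilon_v,\varepsilon_p)$ and $k_1=(k_\theta,k_v,k_p)$. The subscripts $\perp$ and $\parallel$ denote horizontal and vertical parts. Put
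$$\tau=\sigma^{-1/7}\ \text{ in case 1},\qquad \tau=\sigma^{-1/3}\ \text{ in case 2}.$$

**Step 1: the bias transition matrix (case 1).** Assume provisionally that, on $[0,t_1]$,
$$V\le\sigma,\qquad|\Sigma|\le1,\qquad\int_0^{t_1}|\varepsilon_1|^2\,\mathrm dt\le\sigma. \tag{17}$$
Then $|\varepsilon|^2\le\sigma$, so $\varpi$ and $\mathrm{Ad}_{\hat T}^{\pm1}$ are bounded. Recall that $k_1=0$ for $t<0$. By the Cauchy–Schwarz inequality, $\int|k_1|\lesssim1$ on every interval of length $1/\sigma$ before $t_1$.

Let $\Psi(s,t)$ be the transition matrix of $\mathrm{ad}_\varpi$. The matrix $\Xi(s)=\mathrm{Ad}_{\hat T(s)}^{-1}\Psi(s,t)$ satisfies
$$\dot\Xi=-\mathrm{ad}_{\mathrm{Ad}_{\hat T}^{-1}k_1}\,\Xi .$$
Gronwall's inequality gives $|\Psi(s,t)|\lesssim1$ whenever $s,t\le t_1$ and $|s-t|\le1/\sigma$.

**Step 2: upper bounds on $\Sigma$.** Regard $A$ as a given deterministic function of time, and introduce the auxiliary linear model
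$$\mathrm dX=AX\,\mathrm ds+P^{1/2}\mathrm d\beta,\qquad \mathrm d\mathsf y=X_1\,\mathrm ds+Q^{1/2}\mathrm d\beta',$$
where $\beta,\beta'$ are independent Brownian motions. Start it at time $t-1/\sigma$ with covariance $\Sigma(t-1/\sigma)$. By the Kalman–Bucy theorem [16], $\Sigma(t)$ is the smallest error covariance of a linear estimator of $X(t)$. It suffices to exhibit good estimators. All errors below are root mean square errors.

In case 1, choose order $1/\sigma$ disjoint windows of a small fixed length in $[t-1/\sigma,t]$. On window $i$, let $\chi_i\ge0$ be a translate of a fixed bump function of integral one. Integration by parts gives
$$\int(\dot\chi_iI+\chi_i\Upsilon)\,\mathrm d\mathsf y=\int\chi_iX_2\,\mathrm ds+\text{noise}_i .$$
The noises are centred, independent and of bounded variance.

By Step 1, $X_2(s)-\Psi(s,t)X_2(t)$ has size $O(\sigma^{1/2})$. The matrices $\int\chi_i\Psi(s,t)\,\mathrm ds$ have uniformly bounded inverses, because the windows are short and $\varpi$ is bounded. Multiplying by these inverses and averaging over $i$ estimates $X_2(t)$ with error $O(\sigma^{1/2})$. Applying $\Psi(s,t)$ then estimates every $X_2(s)$, $s\in[t-1/\sigma,t]$, to the same order.

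Next, subtract the estimated effect of $X_2$ from the observations on $[t-\tau,t]$. The remaining signal is $e^{(s-t)\Upsilon}X_1(t)$ plus an error. In case 1 this error has size $O(\sigma^{1/2}\tau^3+\sigma\tau^{5/2})$. In case 2 it has size $O(\sigma\tau^{5/2})$. Both are $O(\tau^{-1/2})$.

Since $\Upsilon^3=0$, the signal is a quadratic polynomial in $s-t$. A least squares fit estimates $\Upsilon^lX_1(t)$ with error $O(\tau^{-l-1/2})$, for $l=0,1,2$. The case $l=1$ controls the velocity component, and $l=2$ controls $\theta_\perp$. In case 2, the attitude component is a random walk of intensity $O(\sigma^2)$. Averaging its observations over a time $1/\sigma$ estimates it with error $O(\sigma^{1/2})$.

We obtain the following bounds, up to constants, on the square roots of the norms of diagonal blocks of $\Sigma$:

| | whole matrix, $\varsigma$ | $\theta$, $\varsigma_\theta$ | $\theta_\perp$, $\varsigma_\perp$ | $\varepsilon_v$, $\varsigma_v$ | $\varepsilon_2$, $\varsigma_2$ |
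|---|---|---|---|---|---|
| case 1 | $\sigma^{1/14}$ | $\sigma^{1/14}$ | $\sigma^{5/14}$ | $\sigma^{3/14}$ | $\sigma^{1/2}$ |
| case 2 | $\sigma^{1/6}$ | $\sigma^{1/2}$ | $\sigma^{5/6}$ | $\sigma^{1/2}$ | $0$ |

By the Cauchy–Schwarz inequality, a block of $\varepsilon$ with bound $\varsigma_\bullet$ is $O(\varsigma_\bullet V^{1/2})$. The corresponding block of $k$ is $O(\varsigma_\bullet\varsigma|\varepsilon_1|)$.

**Step 3: upper bounds on $\Sigma^{-1}$.** Let $\tau_0=\sigma^{-1/3}$, and let $\mathsf p,\mathsf v$ be horizontal vectors. Choose a horizontal polynomial curve $\pi$ on $[t-\tau_0,t]$ such that $(\pi,\dot\pi,\ddot\pi)$ starts at zero and ends at $(\mathsf p,\mathsf v,0)$, with
$$|\pi^{(l)}|\lesssim\tau_0^{-l}(|\mathsf p|+\tau_0|\mathsf v|),\qquad l\le3 .$$

Consider the path with position $\pi$, velocity $\dot\pi$, zero bias, and horizontal attitude determined by $g\times\theta=\ddot\pi$. Its forcing is $O(|\pi^{(3)}|)$. By (6), its endpoint $X$ satisfies
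$$X^\top\Sigma(t)^{-1}X\lesssim\tau_0(|\mathsf p|+\tau_0|\mathsf v|)^2 .$$
With $\lambda=\Sigma^{-1}\varepsilon$, the Cauchy–Schwarz inequality gives
$$|\lambda_{p,\perp}|\lesssim\sigma^{-1/6}V^{1/2},\qquad|\lambda_{v,\perp}|\lesssim\sigma^{-1/2}V^{1/2}. \tag{18}$$

**Step 4: decrease of $V$.** Suppose that $V\le2\eta\sigma$ in case 1, or $V\le2\eta\sigma^{-1/3}$ in case 2. In both cases $|\varepsilon|^2\lesssim\eta$. By (2b) and (3),
$$\dot V=-\lambda^\top P\lambda-\varepsilon_1^\top Q^{-1}\varepsilon_1+2\lambda^\top n,$$
where
$$n=\big(-(\mathcal J(\varepsilon_1)-I)(\varepsilon_2+k_1),\ [k_1,\varepsilon_2]\big).$$

Split $n=n'+n''$. The part $n''$ has only the two components
$$n''_v=-\tfrac12(\theta_\parallel\times k_v+\varepsilon_v\times k_{\theta,\parallel}),\qquad n''_p=-\tfrac12(\theta_\parallel\times k_p+\varepsilon_p\times k_{\theta,\parallel}),$$
and both are horizontal. The part $n'$ consists of three kinds of terms.

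- The remaining terms of $\frac12[\varepsilon_1,k_1]$. Each contains $\theta_\perp$ or $k_{\theta,\perp}$.
- The higher-order terms of $(\mathcal J(\varepsilon_1)-I)k_1$. By the bracket formula in Sec. II, they are $O(|\theta|^2|k_1|+|\theta||\varepsilon_1||k_\theta|)$.
- The terms containing $\varepsilon_2$. They are $O(|\varepsilon_1||\varepsilon_2|)$.

Step 2 therefore gives, in both cases,
$$|n'|\lesssim\big(\varsigma_\perp\varsigma^2V^{1/2}+\varsigma_\theta^2\varsigma^2V+\varsigma_2V^{1/2}\big)|\varepsilon_1|\lesssim\eta^{1/2}\sigma|\varepsilon_1| .$$
Step 2 and (18) give, in both cases,
$$|\lambda^\top n''|\lesssim V^{1/2}\big(\sigma^{-1/6}\varsigma^2+\sigma^{-1/2}(\varsigma_v+\varsigma_\theta)\varsigma\big)|\varepsilon_1|^2\lesssim\eta^{1/2}|\varepsilon_1|^2 .$$
For small $\eta$, there is thus a constant $a_0>0$ such that
$$\dot V\le-a_0\big(\sigma^2|\lambda|^2+|\varepsilon_1|^2\big). \tag{19}$$

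Hence $V$ is nonincreasing, and $\int_0^{t_1}|\varepsilon_1|^2\le V(0)/a_0$. Also $|\Sigma|\lesssim\varsigma^2$ by Step 2. At $t=0$ this last bound needs no provisional assumption, because $k_1=0$ in the past. For small $\eta$ and $\sigma$, all bounds in (17), and the assumed bound on $V$, are therefore strict. By continuity they hold for all time.

Finally, $|\Sigma|\le1$ implies $|\varepsilon|^2\le V\le|\lambda|^2$. Then (19) gives $\dot V\le-a_0\sigma^2V$, and $\varepsilon\to0$ exponentially. $\square$

### D. Proof of Theorem 6.4

For $\sigma\le K^{-8}$, apply Theorem 6.1 in case (S) with $c\equiv K\sigma$ and exact data. This gives a run as in Sec. IV-C with $V(0)\lesssim\sigma$, in which $|\hat b_\omega-b_\omega|\ge K\sigma$ for all $t\ge0$. Hence $\rho(\sigma)\lesssim\sigma^{1/2}$ for every geometric EKF, including the tangent group EqF. The two lower bounds are Theorem 6.3. $\square$
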